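\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Information and $1/N$-Nash equilibria]{The Information Needed for a $1/N$-Nash Equilibrium near a Mean Field Solution of a Non-linear Markov Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$-player games on a finite set. Each jump rate is a control in $[0,1]$ times a positive smooth function of the empirical measure, and the payoff is smooth and strongly concave in the control. We ask how accurately an interior solution of the mean field game can be played over arbitrarily long horizons. Accuracy is measured, per unit time, by the Nash error and by the distance of the empirical measure from the solution when at most one player deviates. Without any stability or monotonicity assumption, decentralized randomized strategies make both errors $O(1/\log N)$. The classical orders $1/N$ and $N^{-1/2}$ can be attained with a public signal whose entropy rate exceeds the volume growth rate $h$ of the linearized kinetic equation. They cannot be attained at any rate below $h$. For stationary and periodic solutions $h$ is the sum of the positive Lyapunov exponents, and at a rate $R<h$ the least sum of the two errors has exact order $(h-R)/\log N$. In a two-state example this is the order of the Nash error alone.
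\end{abstract}

\maketitle

\section{Introduction}

A mean field game replaces a game among $N$ weakly interacting players by the control problem of one player who faces a deterministic flow of distributions. Much of its appeal is that the resulting strategy is decentralized: a player needs a clock and her own state, and no information about the others.

The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}; for finite state spaces see \cite{GMS,CF}. In non-linear Markov games the empirical measure enters the dynamics as well as the payoffs. For such games Kolokoltsov, Li and Yang \cite{KLY} and, on finite spaces, Basna, Hilbert and Kolokoltsov \cite{BHK} give a Nash error $C(T)/N$ on a fixed horizon $T$. The paper \cite{BHK} is our starting point. Constants of this kind come from Gronwall's inequality and grow exponentially, so they say nothing once $T$ is a large multiple of $\log N$. The difficulty is real. Yardim, Goldman and He \cite{YGH} exhibit a discrete time game in which, from then on, the mean field strategy has a Nash error of order one per step. The present paper determines what other strategies can achieve on long horizons, and how much the players must be told.

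The players move in $\XX=\{1,\dots,k\}$, $k\ge2$, up to an integer time $T\ge1$. Let $e_1,\dots,e_k$ be the standard basis of $\RR^k$ and $\Sigma$ the simplex of probability vectors. Player $a$ has state $X^a_t$, and $\mu_t=\frac1N\sum_ae_{X^a_t}$. In state $i$ she chooses a control $u=(u_j)_{j\ne i}\in[0,1]^{k-1}$ and jumps to $j$ at rate $\nu_{ij}(t,\mu_t)u_j$. She maximizes
\[
\mathcal J_a=\EE\Big[\int_0^TJ_{X^a_t}(t,\mu_t,u^a_t)\,dt+G_{X^a_T}(\mu_T)\Big].
\]
The rates are linear in the control, as in \cite{BHK}. We take a cube as the control set, so that a player can stand still.

\medskip
\noindent\textbf{Hypothesis A.} The functions $\nu_{ij}(t,x)$, $J_i(t,x,u)$, $G_i(x)$ are continuous, and differentiable in $(x,u)$. For some $\kappa\in(0,1)$ they and their first derivatives in $(x,u)$ are bounded by $1/\kappa$ and $1/\kappa$-Lipschitz in $(x,u)$. Moreover $\nu_{ij}\ge\kappa$, and $J_i+\kappa|u|^2$ is concave in $u$.
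\medskip

For an array $c=(c_{ij})_{i\neq j}$ put $b(t,x,c)=\sum_{i\ne j}x_i\nu_{ij}(t,x)c_{ij}(e_j-e_i)$. A \emph{solution} $(m,V,\gamma)$ of the mean field game satisfies the kinetic equation and the HJB equation,
\begin{equation}\label{mfg}
\dot m_t=b(t,m_t,\gamma(t)),\qquad-\dot V_i(t)=H_i(t,m_t,\gamma_i(t))=\max_uH_i(t,m_t,u),
\end{equation}
with $V_i(T)=G_i(m_T)$. Here $\gamma_i=(\gamma_{ij})_{j\ne i}$ and
\[
H_i(t,x,u)=J_i(t,x,u)+\sum_{j\ne i}\nu_{ij}(t,x)u_j\big(V_j(t)-V_i(t)\big).
\]
We fix a solution which is interior, in the sense of Hypothesis B below. It need not be unique or stable.

Each player sees her own path, her own coins, and the messages of a broadcaster who observes everything. A deviating player may observe everything too. Let $\epsilon$ be the largest gain per unit time from a deviation. Let $\delta$ be the time average of $\EE|\mu_t-m_t|$, maximized over deviations of one player. Under Hypotheses A and B we prove the following, with constants independent of $T$.

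\begin{itemize}
\item[i)] With no messages at all one can achieve $\epsilon+\delta\le C/\log N$ (Theorem \ref{T1}).
\item[ii)] Let $h$ be the volume growth rate of the kinetic equation, linearized along $m$ with $\gamma$ held fixed. The accuracy $\epsilon=O(1/N)$, $\delta=O(N^{-1/2})$ can be achieved on all long horizons at any information rate $R>h$, and at no rate $R<h$ (Theorem \ref{T2} and Corollary \ref{C2}).
\item[iii)] If the linearization is constant or periodic in time, $R<h$, and $T\ge\log^2N$, then for large $N$ the least value of $\epsilon+\delta$ lies between two positive multiples of $(h-R)/\log N$ (Theorem \ref{T3}).
\end{itemize}
The lower bounds cover asymmetric, randomized strategies with unlimited memory. Requiring $\delta$ to be small under a deviation corresponds to the limit theorem with one deviating player in \cite{BHK}. It rules out equilibria sustained by threats, which on long horizons need not be related to the mean field game \cite{CR}. Corollary \ref{C3} gives a game in which no condition on $\delta$ is needed.

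The closest results that are uniform in time concern situations without this instability. Cohen and Zell \cite{CZ} obtain $C/\sqrt N$-Nash equilibria for ergodic finite state games in which the players choose their rates directly. Delarue and Tse \cite{DT} and Cohen and Huffman \cite{CH} prove uniform weak error bounds for uncontrolled systems under stability assumptions.

The threshold in ii) is modelled on the data rate theorems of control theory \cite{TM,NE} and their non-linear versions \cite{NEMM,CK,KY}. From that literature we take quantized feedback, and the idea of fixing the messages and comparing with volume growth. Those theorems do not apply here, because the players have $N$ private channels whose total information is not limited. These channels matter: by i) an unstable solution can be held with no public information. Two further ingredients are therefore needed. The first is a decentralized manoeuvre of fixed duration which squares the distance of the population from the solution. The second is a coupling which shows that private information does not slow the instability unless the players depart appreciably from $\gamma$.

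Section 2 constructs the dynamics and describes the information of the players. Section 3 treats the kinetic equation, and Section 4 the control problem of one player. Section 5 gives two ways of keeping the $N$-particle system close to $m$. Section 6 shows that doing so requires information. The theorems on $\epsilon$-Nash equilibria are stated and proved in Section 7.

\section{Pure Jump Dynamics with Public Signals}

To each player $a$ and each $j\in\XX$ attach an independent Poisson clock of rate $4/\kappa$. Every ring carries an independent mark, uniform on $[0,1]$. If the clock $(a,j)$ rings at time $t$ and $X^a_{t-}=i\ne j$, the player jumps to $j$ when the mark is at most the \emph{threshold} $\frac\kappa4\nu_{ij}(t,\mu_{t-})u^a_{t,j}$. For $i=j$ the threshold is $0$.

\begin{definition}
A \emph{protocol} specifies a finite set of deterministic times, at which the players and the broadcaster toss fresh coins, that is, draw independent uniform variables. At these times the broadcaster may send a message from a countable alphabet, which is a measurable function of all paths and coins so far. The protocol also specifies the control of each player, as a predictable functional of her own path, her own coins and the messages.

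Its \emph{information} is the Shannon entropy $\II=\Ent(S)$ of the string $S$ of all messages, when everybody complies. It is \emph{silent} if there are no messages. A \emph{deviation} replaces the control of one player by any control which is predictable for the filtration of all clocks, marks and coins.
\end{definition}

Logarithms are natural. Protocols may depend on $N$ and $T$. The paths are defined uniquely by induction over the rings.

\medskip
\noindent\textbf{Hypothesis B.} For all $t$ and $i\neq j$,
\[
m_{t,i}\ge\kappa,\qquad \kappa\le\gamma_{ij}(t)\le1-\kappa,\qquad |V_i(t)-V_j(t)|\le1/\kappa .
\]
The initial states are deterministic, and $|\mu_0-m_0|\le1/(\kappa N)$.
\medskip

Hypotheses A and B are assumed throughout. Unless stated otherwise, positive constants $c,C$ and the meaning of ``large $N$'' depend only on $k$, $\kappa$ and the indicated parameters. They never depend on $T$. We write $\xi_t=\mu_t-m_t$, and $\|\cdot\|_p$ for the norm of $L^p(\PP)$.

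For any controls,
\begin{equation}\label{one}
de_{X^a_t}=\sum_{j\ne X^a_t}\nu_{X^a_tj}(t,\mu_t)u^a_{t,j}(e_j-e_{X^a_t})\,dt+dM^a_t .
\end{equation}
The martingales $M^a$ have bounded jumps, bounded jump rates and no common jumps. For $M=\frac1N\sum_aM^a$, $p\ge2$ and $L\ge1$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{bdg}
\Big\|\sup_{s\le t\le s+L}|M_t-M_s|\Big\|_p\le C_p(L/N)^{1/2}.
\end{equation}
If all players but at most one use the controls $c_{ij}(t)$ when in state $i$, then
\begin{equation}\label{emp}
d\mu_t=\big(b(t,\mu_t,c(t))+O(1/N)\big)\,dt+dM_t .
\end{equation}

\section{Properties of the Kinetic Equation}

Let $\Sigma_0=\{v\in\RR^k:\sum_iv_i=0\}$, identified isometrically with $\RR^d$, $d=k-1$. Let $A_t$ be the derivative of $x\mapsto b(t,x,\gamma(t))$ at $m_t$, acting on $\Sigma_0$, and let $\Phi(t,s)$ be the propagator of $\dot y=A_ty$. For $v\in\Sigma_0$ put
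\[
\theta_{ij}(t,v)=\frac{v_j}{k\,m_{t,i}\,\nu_{ij}(t,m_t)\gamma_{ij}(t)} .
\]
Products of arrays are taken entrywise. Then $|\theta(t,v)|\le C|v|$ and
\begin{equation}\label{theta}
b\big(t,m_t,\gamma(t)(1+\theta(t,v))\big)=\dot m_t+v .
\end{equation}

\begin{definition}
For an integer $\ell\ge1$ let $\omega_n$ be the sum of the logarithms of those singular values of $\Phi((n+1)\ell,n\ell)$ which exceed $1$. Put
\[
\Omega_\ell(T)=\sum_{n\ge0,\ (n+1)\ell\le T}\omega_n .
\]
If \eqref{mfg} and the hypotheses hold on $[0,\infty)$, the \emph{volume growth rate} is
\[
h=\liminf_{\ell\to\infty}\ \limsup_{T\to\infty}\ \Omega_\ell(T)/T .
\]
In that case the game with horizon $T$ is given the terminal payoff $G_i=V_i(T)-V_1(T)$. Such a solution is \emph{reducible} if $\Phi(t,s)=\Theta_te^{A(t-s)}\Theta_s^{-1}$ for a real matrix $A$ and real matrices $\Theta_t$ which are bounded together with their inverses.
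\end{definition}

Clearly $0\le\omega_n\le C\ell$. A solution is reducible if $A_t$ is constant or, by Floquet's theorem, periodic. The number $e^{\omega_n}$ is the largest norm of an exterior power of the propagator. So for a reducible solution the spectral radius formula shows that $\omega_n/\ell\to h$ as $\ell\to\infty$, uniformly in $n$, and that
\[
h=\sum_\lambda\max(\operatorname{Re}\lambda,0),
\]
the sum running over the eigenvalues of $A$ with multiplicity.

We now describe the decentralized manoeuvre, which we call a \emph{reset} on $[s,s+\tau]$. It depends on a stochastic matrix $\pi$. A player who is in state $i$ at time $s$ draws a target $j$ with probability $\pi_{ij}$. If $j\ne i$, she uses $u_j=\kappa/\nu_{ij}(t,m_t)$, with all other components zero, until she reaches $j$. At her target she uses $u=0$.

Consider an infinite population with distribution $x$ at time $s$. Let $w_{ij}$ be the mass in state $i$ with target $j\neq i$. These masses and the distribution $x_t$ satisfy
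\begin{equation}\label{reset}
\begin{gathered}
\dot w_{ij}=-\kappa\frac{\nu_{ij}(t,x_t)}{\nu_{ij}(t,m_t)}w_{ij},\qquad w_{ij}(s)=x_i\pi_{ij},\\
x_t=x\pi+\sum_{i\ne j}w_{ij}(t)(e_i-e_j).
\end{gathered}
\end{equation}
No player knows $x$, but her state is a sample from $x$. This is enough to cancel the linear dependence of the outcome on $x$ exactly.

\begin{proposition}\label{Preset}
There is an integer $\tau_0$ such that for all $\tau\ge\tau_0$ and $0\le s\le T-\tau$ one can choose $\pi$ with
\[
|x_{s+\tau}-m_{s+\tau}|\le\min\big\{\tfrac12|x-m_s|,\ C_\tau|x-m_s|^2\big\}\qquad\text{for all }x\in\Sigma .
\]
If $m$ is constant, one can also arrange that $|x_t-m|\le C_\tau|x-m|$ on $[s,s+\tau]$.
\end{proposition}

\begin{proof}
Write $x_{s+\tau}=x\pi+\psi(x,\pi)$, where $\psi\in\Sigma_0$. The decay rates in \eqref{reset} are at least $c=\kappa^3$, so $|w(t)|\le e^{-c(t-s)}$. Let $w'$ be the derivative of $w$ with respect to $x$ in a unit direction, and $\varphi(t)=e^{c(t-s)}|w'(t)|$. Differentiation of \eqref{reset} and variation of constants give
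\[
\varphi(t)\le C+C\int_s^t\big(1+e^{-c(r-s)}\varphi(r)\big)\,dr .
\]
Hence $\varphi(t)\le C(1+t-s)$. Uniformly in $s,x,\pi$ we obtain
\begin{equation}\label{small}
|\psi|+|D_x\psi|\le C(1+\tau)e^{-c\tau}.
\end{equation}

Let $F(\pi)$ be the matrix whose $i$-th row is
\[
m_{s+\tau}-\psi(m_s,\pi)-D_x\psi(m_s,\pi)(e_i-m_s).
\]
Its rows sum to one. For large $\tau_0$ its entries are positive, by \eqref{small} and Hypothesis B. Thus $F$ maps the stochastic matrices continuously into themselves, and by Brouwer's theorem it has a fixed point $\pi$. For this $\pi$,
\[
x_{s+\tau}-m_{s+\tau}=\psi(x,\pi)-\psi(m_s,\pi)-D_x\psi(m_s,\pi)(x-m_s).
\]
The linear bound follows from \eqref{small}. The quadratic bound follows because $D_x\psi$ is $C_\tau$-Lipschitz in $x$.

Suppose that $m$ is constant. If $m\pi=m$, the solution of \eqref{reset} from $x=m$ is $w_{ij}=m_i\pi_{ij}e^{-\kappa(t-s)}$, $x_t=m$. Then $\psi(m,\pi)=0$ and $mF(\pi)=m$. So the fixed point can be taken in the convex set $\{\pi:m\pi=m\}$. The last claim follows from Lipschitz dependence on $x$.
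\end{proof}

From now on every reset uses this matrix. For the lower bounds we need to know that instability survives a small perturbation which may depend on the whole past. Let $A$ be a real matrix. Let $\lambda_1>\dots>\lambda_p>0$ be the positive real parts of its eigenvalues, with $p\ge1$, and let $E_1,\dots,E_p$ be the corresponding real spectral subspaces.

\begin{lemma}\label{Lcone}
There is $g_0>0$ with the following property. Let $1\le q\le p$ and $0\ne w\in E_1\oplus\dots\oplus E_q$. Let $y$ be absolutely continuous on $[0,L]$, with $y_0=0$ and
\[
\dot y_t=Ay_t+\one_{\{t\le1\}}e^{At}w+f_t,\qquad |f_t|\le g_t\Big(Y_t+\int_0^tY_r\,dr\Big),
\]
where $Y_t=|w|+\sup_{r\le t}|y_r|$. Suppose that the integral of $g$ over every interval of length at most one is at most $g_0$. Then for $1\le t\le L$ and $\eta>0$,
\[
|y_t|\ge c|w|e^{\lambda_pt/2},\qquad |y_t|\ge c_\eta|w|\exp\Big((\lambda_q-\eta)t-C_\eta\int_0^tg_r\,dr\Big).
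\]
Here $g_0$ and $c$ depend only on $A$, and $c_\eta,C_\eta$ only on $A$ and $\eta$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection onto $E_1\oplus\dots\oplus E_q$. Put $\lambda_{p+1}=0$ and choose
\[
\max(\lambda_{q+1},\lambda_p/2)<\beta<\alpha'<\alpha<\lambda_q .
\]
We may use an inner product for which $\Pi$ is orthogonal, $\langle Ax,x\rangle\ge\alpha|x|^2$ on its range, and $\langle Ax,x\rangle\le\beta|x|^2$ on its kernel. Put $P_t=|\Pi y_t|$, $Q_t=|y_t-\Pi y_t|$ and $\Gamma_t=Y_t+\int_0^tY_r\,dr$.

Gronwall's inequality gives $Y_1\le C|w|$ and $y_1=e^Aw+O(g_0|w|)$. For small $g_0$ therefore $P_1\ge c|w|$, $Q_1\le Cg_0P_1$ and $\Gamma_1\le CP_1$.

Let $K$ be a large constant, and suppose that $\Gamma\le KP$ on $[1,t]$. On that interval $\dot P\ge(\alpha-Kg)P$ and $\dot Q\le\beta Q+KgP$. If $Kg_0\le\min(\alpha-\alpha',\log2)$, it follows that for $1\le r\le r'\le t$,
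\begin{equation}\label{grow}
P_{r'}\ge\tfrac12e^{\alpha'(r'-r)}P_r,
\end{equation}
and then
\[
\frac{Q_{r'}}{P_{r'}}\le\frac{2Q_1}{P_1}+2K\int_1^{r'}e^{-(\alpha'-\beta)(r'-r)}g_r\,dr\le CKg_0 .
\]
If $Kg_0$ is small, this gives $Q\le P$. By \eqref{grow} we get $Y\le CP$ on $[1,t]$, and hence $\Gamma_t\le K_1P_t$ with $K_1$ independent of $K$.

Choose $K=K_1+1$, and then $g_0$. By continuity $\Gamma\le KP$ holds on all of $[1,L]$, and \eqref{grow} gives the first bound. For the second, equip the range of $\Pi$ with an inner product in which $\langle Ax,x\rangle\ge(\lambda_q-\eta)|x|^2$. Since $|f|\le KgP$, the logarithmic derivative of the new norm of $\Pi y$ is at least $\lambda_q-\eta-C_\eta g$.
\end{proof}

\section{The Controlled Process of a Single Player}

For arbitrary controls and a player $a$ define
\begin{gather*}
\mathcal E_a=\EE\int_0^T|u^a_t-\gamma_{X^a_t}(t)|^2dt,\qquad \mathcal X=\EE\Big[\int_0^T|\xi_t|\,dt+|\xi_T|\Big],\\
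\chi^a_t=\EE|\xi_t|^2+\sum_i\big|\EE[\xi_t\one_{\{X^a_t=i\}}]\big|,\qquad\mathcal Y_a=\int_0^T\chi^a_t\,dt+\chi^a_T .
\end{gather*}

\begin{proposition}\label{Pver}
For arbitrary controls,
\begin{align}
-C\mathcal E_a-C\mathcal X&\le\mathcal J_a-V_{X^a_0}(0)\le-\kappa\mathcal E_a+C\mathcal X,\label{crude}\\
-C\mathcal E_a-C\mathcal Y_a&\le\mathcal J_a-V_{X^a_0}(0)\le-\tfrac\kappa2\mathcal E_a+C\mathcal Y_a .\label{fine}
\end{align}
\end{proposition}

\begin{proof}
We drop the index $a$. Dynkin's formula for $V_{X_t}(t)$ and \eqref{mfg} give
\begin{align*}
\mathcal J-V_{X_0}(0)={}&\EE\int_0^T\big(H_{X_t}(t,\mu_t,u_t)-H_{X_t}(t,m_t,\gamma_{X_t}(t))\big)\,dt\\
&+\EE\big[G_{X_T}(\mu_T)-G_{X_T}(m_T)\big].
\end{align*}
Since $\gamma_i$ is an interior maximizer, $H_i(t,m_t,u)-H_i(t,m_t,\gamma_i)$ lies between $-C|u-\gamma_i|^2$ and $-\kappa|u-\gamma_i|^2$. The difference $H_i(t,\mu_t,u)-H_i(t,m_t,u)$ is $O(|\xi_t|)$. More precisely, it equals
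\[
D_xH_i(t,m_t,\gamma_i)\,\xi_t+O\big(|\xi_t|^2+|\xi_t||u-\gamma_i|\big),
\]
with a bounded deterministic coefficient. The same holds for the terminal term. The first description gives \eqref{crude}. The second gives \eqref{fine} by Young's inequality.
\end{proof}

\section{Convergence of the $N$-particle System on Long Horizons}

All estimates of this section, except the bound on $\II$, hold both when everybody complies and when one player deviates.

\begin{lemma}\label{Lpart}
Suppose that a reset is performed on $[s,s+\tau]$, and let $x_t$ solve \eqref{reset} from $x=\mu_s$. Conditionally on the history before the targets are drawn, the \emph{reset noise} $\sup_{s\le t\le s+\tau}|\mu_t-x_t|$ has $L^p$ norm at most $C_{p,\tau}N^{-1/2}$, for every $p\ge2$.
\end{lemma}

\begin{proof}
Count the complying players only. Let $Nw^N_{ij}(t)$ be the number in state $i$ with target $j\ne i$, and $Nz_j$ the number with target $j$. The targets are independent, so $w^N(s)-w(s)$ and $z-\mu_s\pi$ are $O(N^{-1/2})$ in $L^p$. We have
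\[
\mu_t=z+\sum_{i\ne j}w^N_{ij}(t)(e_i-e_j)+O(1/N).
\]
Moreover $w^N$ solves the differential equation in \eqref{reset}, with $\mu_t$ in place of $x_t$, up to a martingale which satisfies \eqref{bdg}. Gronwall's inequality concludes the proof.
\end{proof}

\begin{proposition}\label{Psilent}
For large $N$ there is a silent protocol in which the players use $\gamma$ outside a deterministic set $\mathcal R\subset[0,T]$, and
\[
\EE|\xi_t|\le CN^{-3/10}\qquad\text{for }t\notin\mathcal R .
\]
The set $\mathcal R$ has measure at most $CT/\log N$ and is empty if $T\le c\log N$. If $m$ is constant, the estimate holds for all $t$. For an arbitrary random initial configuration it holds after adding $2\PP(|\xi_0|>N^{-2/5})$.
\end{proposition}

\begin{proof}
Let $C_1\ge1$ be a Lipschitz constant of $b(t,\cdot,\gamma(t))$. Put
\[
L=\lfloor\log N/(10C_1)\rfloor,\qquad n=\lceil\log_2N\rceil .
\]
A \emph{round} is a free phase of length $L$, in which $\gamma$ is used, followed by a reset of length $\tau_0$. A \emph{cycle} consists of $n$ rounds followed by $n$ further resets of length $\tau_0$. The protocol repeats cycles. If a reset would end after $T$, the remaining time is a free phase. Let $\mathcal R$ be the union of the reset intervals. There are at most two resets for each completed free phase of length $L$, which proves the claims about $\mathcal R$.

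Call a cycle \emph{quiet} if all its reset noises, and the oscillations of $M$ over all its free phases, are at most $N^{-2/5}$. By \eqref{bdg} and Lemma \ref{Lpart} with $p=20$, each cycle is quiet with probability at least $1-1/N$.

By the linear bound of Proposition \ref{Preset}, a complete quiet cycle ends with
\[
|\xi|\le2\cdot2^{-n}+2N^{-2/5}\le3N^{-2/5},
\]
whatever happened before it.

Now suppose that a round of a quiet cycle starts with $|\xi|\le3N^{-2/5}$. By \eqref{emp} and Gronwall's inequality, during its free phase
\[
|\xi|\le e^{C_1L}\big(4N^{-2/5}+CL/N\big)\le5N^{-3/10}.
\]
By the quadratic bound of Proposition \ref{Preset}, the round ends with
\[
|\xi|\le CN^{-3/5}+N^{-2/5}\le3N^{-2/5}.
\]
Further resets preserve this bound. A final free phase shorter than $\tau_0$ costs only a constant factor.

Hence $|\xi_t|\le CN^{-3/10}$ for $t\notin\mathcal R$ whenever the current and the preceding cycle are quiet. In the first cycle the condition on the preceding one is replaced by $|\xi_0|\le N^{-2/5}$. If $m$ is constant, the last claim of Proposition \ref{Preset} extends the bound to $t\in\mathcal R$. Since $|\xi_t|\le2$ always, the result follows.
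\end{proof}

\begin{proposition}\label{Pcast}
For every integer $\ell\ge\tau_0$ and $N\ge N_0(\ell)$ there is a protocol with the following properties.
\begin{itemize}
\item[i)] $\sup_t\|\xi_t\|_2\le C_\ell N^{-1/2}$, and $\mathcal E_a\le C_\ell T/N$ for every complying player.
\item[ii)] $\mathcal Y_a\le C_\ell T/N+C_\ell(T\mathcal E_a/N)^{1/2}$ for every player.
\item[iii)] $\II\le\Omega_\ell(T)+CT/\ell$, where $C$ does not depend on $\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $t_n=n\ell$ and $\Phi_n=\Phi(t_{n+1},t_n)$. Choose $\sigma\ge1$, depending only on $\ell$, such that for all controls
\begin{equation}\label{sigma}
\EE\Big|\int_{t_n}^{t_{n+1}}\Phi(t_{n+1},r)\,dM_r\Big|\le\sigma_N:=\sigma N^{-1/2}.
\end{equation}
At each time $0<t_n<T$ the broadcaster rounds every coordinate of $\xi_{t_n}/\sigma_N$ at random to one of the two neighbouring integers, without bias. Call the result $\tilde S_n\in\ZZ^d$. The error $\zeta_n=\xi_{t_n}-\sigma_N\tilde S_n$ lies in $[-\sigma_N,\sigma_N]^d$ and has mean zero given the history before the toss. The message is $S_n=\tilde S_n$ if $|\xi_{t_n}|\le r_0$, and a special symbol $*$ otherwise. The radius $r_0>0$ is chosen below. We put $S_0=0$ and $\zeta_0=0$.

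If $S_n\ne*$, the players use $\gamma(1+\theta(t,v_t))$ on $(t_n,t_{n+1}]$, where
\[
v_t=-\one_{\{t\le t_n+1\}}\,\sigma_N\Phi(t,t_n)S_n .
\]
For small $r_0$ and large $N$ we have $|\theta_{ij}|\le\kappa$, so this control is admissible. If $S_n=*$, they perform a reset on $[t_n,t_{n+1}]$, or use $\gamma$ if $t_{n+1}>T$.

i) For $t_n\le t\le\min(t_{n+1},T)$ put $\varphi_t=\min(t-t_n,1)$, and define $\rho^n_t$ by
\begin{equation}\label{dec}
\xi_t=\Phi(t,t_n)\big[(1-\varphi_t)\xi_{t_n}+\varphi_t\zeta_n\big]+\int_{t_n}^t\Phi(t,r)\,dM_r+\rho^n_t .
\end{equation}
Let $M_n^*$ be the oscillation of $M$ over this period. Suppose that $S_n\ne*$. By \eqref{emp} and \eqref{theta},
\[
d\xi_t=\big(A_t\xi_t+v_t+O(|\xi_t|^2+|\xi_t||v_t|+1/N)\big)\,dt+dM_t .
\]
Gronwall's inequality gives $|\xi_t|\le C_\ell(|\xi_{t_n}|+\sigma_N+M^*_n)$. Variation of constants then gives
\begin{equation}\label{rho}
|\rho^n_t|\le C'_\ell\big(|\xi_{t_n}|^2+\sigma_N^2+(M_n^*)^2\big),
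\end{equation}
with $C'_\ell$ independent of $r_0$. We require $C_\ell'r_0\le\frac12$.

Use \eqref{dec} and \eqref{rho} if $S_n\ne*$, and Proposition \ref{Preset} with Lemma \ref{Lpart} if $S_n=*$. In both cases
\[
|\xi_{t_{n+1}}|\le\tfrac12|\xi_{t_n}|+Z_n,\qquad\|Z_n\|_2\le C_\ell N^{-1/2}.
\]
Thus $\|\xi_{t_n}\|_2\le C_\ell N^{-1/2}$ for all $n$, and $\PP(S_n=*)\le C_\ell/N$. Both claims of i) follow. Using \eqref{rho} on $\{S_n\ne*\}$ and the Cauchy--Schwarz inequality on $\{S_n=*\}$, we also obtain
\begin{equation}\label{rho1}
\EE|\rho^n_t|\le C_\ell/N .
\end{equation}

ii) In \eqref{dec} express $\xi_{t_n}$ by the same formula for the preceding period; for $n=0$ use $|\xi_0|\le C/N$. This gives $\EE|\xi_t-\hat\xi_t|\le C_\ell/N$, where $\hat\xi_t$ is the sum of linear images of $\zeta_{n-1}$ and $\zeta_n$ and of an integral against $M$ over at most two periods. All coefficients are deterministic and bounded by $C_\ell$. In particular $\EE\hat\xi_t=0$ and $\|\hat\xi_t\|_2\le C_\ell N^{-1/2}$.

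Let $\Lambda(t,r)$ be the forward propagator of the Markov chain with rates $\nu_{ij}(t,m_t)\gamma_{ij}(t)$. These rates are at least $\kappa^2$, so the norm of $\Lambda(t,r)$ on $\Sigma_0$ is at most $Ce^{-c(t-r)}$. By \eqref{one},
\[
e_{X^a_t}=\Lambda(t,0)e_{X^a_0}+\int_0^t\Lambda(t,r)\,dM^a_r+W_t,
\]
where
\[
|W_t|\le C\int_0^te^{-c(t-r)}\big(|u^a_r-\gamma_{X^a_r}(r)|+|\xi_r|\big)\,dr .
\]
The first term is deterministic. The stochastic integral is orthogonal to every $\zeta_j$: its part before $t_j$ is known before the toss, and its later part has conditional mean zero after the toss. Its covariance with the integral against $M$ is at most $C_\ell/N$, because different $M^a$ are orthogonal. Therefore
\[
\chi^a_t\le\frac{C_\ell}N+\frac{C_\ell}{\sqrt N}\int_0^te^{-c(t-r)}\|u^a_r-\gamma_{X^a_r}(r)\|_2\,dr .
\]
Integration and the Cauchy--Schwarz inequality give ii).

iii) Write $\tilde S_{n+1}=S'+S''$, where $S'$ is the coordinatewise integer part of $\Phi_n\zeta_n/\sigma_N$. The unit cubes which meet $\Phi_n[-1,1]^d$ lie in a box with sides $4\sqrt d\max(1,\varsigma_i)$, where the $\varsigma_i$ are the singular values of $\Phi_n$. So $S'$ takes at most $(4\sqrt d)^de^{\omega_n}$ values.

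By \eqref{sigma}, \eqref{dec} and \eqref{rho1}, $\EE|S''|\le2\sqrt d+2$ for large $N$. Gibbs' inequality gives
\[
\Ent(S'')\le\EE|S''|+\log\sum_{z\in\ZZ^d}e^{-|z|}\le C .
\]
Hence $\Ent(S_{n+1})\le\log2+\Ent(\tilde S_{n+1})\le\omega_n+C$. Summation over $n$ proves iii).
\end{proof}

\section{Instability of the $N$-particle System}

We measure the departure of the population from the solution by the \emph{defect}
\[
D_t=\frac1N\sum_a|u^a_t-\gamma_{X^a_t}(t)|^2+|\xi_t|^2 .
\]

A \emph{frozen system} is an $N$-particle system on $[s,s+L]$, with integers $s\ge0$ and $L\le\log^2N$. It starts from an arbitrary deterministic configuration, and the control of each player is a deterministic predictable functional of her own path.

Such systems arise from a protocol as follows. Feed the players a fixed string $\mathbf s$ in place of the messages, and denote the resulting law by $\PP_{\mathbf s}$. On the event $\{S=\mathbf s\}$ nothing is changed, so
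\begin{equation}\label{freeze}
\PP(S=\mathbf s,\ F)\le\PP_{\mathbf s}(F)
\end{equation}
for every event $F$ determined by the paths and controls. Under $\PP_{\mathbf s}$, conditionally on all coins and on the past up to time $s$, the evolution on $[s,s+L]$ is a frozen system.

A \emph{forcing} is a deterministic measurable function $v:[s,s+L]\to\Sigma_0$ with $|\theta_{ij}(t,v_t)|\le\frac12$. Given a frozen system, we define \emph{system $v$} by multiplying the thresholds by $1+\theta_{ij}(t,v_t)$ and keeping the strategies. All these systems use the same clocks and marks. The next result says that two of them separate according to the linearized kinetic equation as long as their defects are small. It requires no continuity of the strategies.

\begin{proposition}\label{Pcouple}
Let $K\ge1$ and $N\ge N_0(K)$. Let $v,v'$ be forcings bounded by $KN^{-1/2}$. Suppose that they agree up to an integer time $t_0<s+L$, and that $|v-v'|\ge K^{-1}N^{-1/2}$ on $(t_0,t_0+1]$. Let $\mu,\mu'$ and $D,D'$ be the empirical measures and defects of the two systems, and put $\Delta=\mu-\mu'$.

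Outside an event of probability at most $\exp(-N^{1/10})$, there is an absolutely continuous $y$ on $[t_0,s+L]$ with $y_{t_0}=0$ and
\begin{gather*}
\dot y_t=A_ty_t+v_t-v'_t+f_t,\qquad|\Delta_t-y_t|\le N^{-1/10}Y_t,\\
|f_t|\le C\big(\sqrt{D_t}+\sqrt{D'_t}+N^{-1/10}\big)\Big(Y_t+\int_{t_0}^tY_r\,dr\Big).
\end{gather*}
Here $Y_t=\sup_{t_0\le r\le t}(|y_r|+|v_r-v_r'|)$, and $C$ does not depend on $K$.
\end{proposition}

\begin{proof}
The systems coincide up to $t_0$. Let $\mathcal K_t$ be the set of players whose two paths differ somewhere on $[t_0,t]$. A player outside this set has the same state and control in both systems. Put
\[
\bar Y_t=\sup_{t_0\le r\le t}(|\Delta_r|+|v_r-v'_r|),\qquad\Gamma_t=\bar Y_t+\int_{t_0}^t\bar Y_r\,dr .
\]

\emph{Step 1: the set $\mathcal K_t$ is not concentrated on atypical players.}
Let $\mathcal G$ be generated by the ring times of all clocks and the entire paths of system $v$. Given $\mathcal G$, the marks are independent. A mark is uniform on $[0,p]$ or on $(p,1]$, according as it did or did not cause a jump in system $v$, where $p\le\frac12$ is its threshold in that system.

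Reveal the marks in chronological order. This determines system $v'$ step by step. Consider a ring at time $r$ of a player outside $\mathcal K_{r-}$. Her control is a common factor of the two thresholds $p,p'$, so
\[
|p-p'|\le Cp\,(|\Delta_{r-}|+|v_r-v'_r|).
\]
In either case, therefore, the conditional probability $q_r$ that she enters $\mathcal K$ at this ring is at most $C\bar Y_r$. Put $q_r=0$ at the rings of players already in $\mathcal K$.

Fix $t$ and $\mathcal G$-measurable weights $c_a\in[0,1]$. Let $a(r)$ be the owner of the ring at time $r$, and put
\[
U=\sum_{a\in\mathcal K_t}c_a-2\sum_{\text{rings }r\in(t_0,t]}c_{a(r)}q_r .
\]
Since $1+q(e^c-1)\le e^{2cq}$ for $c\in[0,1]$, successive conditioning gives $\EE e^U\le1$. Thus $\EE e^{U^+}\le2$.

Let $n_{a,i}$ be the number of rings of player $a$ in the $i$-th unit interval. Outside an event of probability $CNL\exp(-N^{1/8})$, all $n_{a,i}$ are at most $N^{1/8}$. Apply Hoeffding's inequality to the independent variables $\min(n_{a,i}^2,N^{1/4})$. Outside a further event of probability $L\exp(-\sqrt N)$, it gives $\sum_an_{a,i}^2\le CN$ for all $i$.

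Since $\bar Y$ is nondecreasing, the sum of its suprema over the unit intervals, cut off at $t$, is at most $2\Gamma_t$. The Cauchy--Schwarz inequality in each interval now yields
\begin{equation}\label{sample}
\frac1N\sum_{a\in\mathcal K_t}c_a\le C\Big(\frac1N\sum_ac_a^2\Big)^{1/2}\Gamma_t+\frac{U^+}N .
\end{equation}

We use this with $c_a=1$, with $c_a=k^{-1/2}|u^a_t-\gamma_{X^a_t}(t)|$, and with the latter weights after exchanging the roles of the systems. Let $\Xi_t$ be the largest of the three variables $U^+$. Then $\EE e^{\Xi_t}\le6$. By the inequalities of Jensen and Markov,
\begin{equation}\label{Xi}
\int_{t_0}^{s+L}\Xi_t\,dt\le LN^{1/8}
\end{equation}
outside an event of probability $6\exp(-N^{1/8})$.

\emph{Step 2: the drift.}
The drift of $\mu$ is $b(t,\mu_t,\gamma(1+\theta))+\frac1N\sum_a\beta^a_t$, where $\theta=\theta(t,v_t)$ and, with $i=X^a_t$,
\[
\beta^a_t=\sum_{j\ne i}\nu_{ij}(t,\mu_t)(1+\theta_{ij})(u^a_{t,j}-\gamma_{ij}(t))(e_j-e_i).
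\]
By \eqref{theta} and the mean value theorem, the first terms of the two drifts differ by
\[
A_t\Delta_t+v_t-v_t'+O\big((|\xi_t|+|\xi'_t|+KN^{-1/2})\bar Y_t\big).
\]
For $a\notin\mathcal K_t$ the two values of $\beta^a_t$ differ by at most $C|u^a_t-\gamma_{X^a_t}(t)|\bar Y_t$. For $a\in\mathcal K_t$ we bound the two values separately and use \eqref{sample}. So the drift of $\Delta$ equals
\[
A_t\Delta_t+v_t-v'_t+\tilde f_t+O(\Xi_t/N),\qquad|\tilde f_t|\le C\big(\sqrt{D_t}+\sqrt{D_t'}+N^{-1/10}\big)\Gamma_t .
\]

\emph{Step 3: the noise.}
Return to the natural filtration. Let $\varrho_t$ be the jump rate of $\Delta$. By \eqref{sample} with $c_a=1$, for almost every $t$,
\[
\varrho_t\le C(|\mathcal K_t|+N\bar Y_t)\le C(N\Gamma_t+\Xi_t).
\]
Let $Z$ be a coordinate of the martingale part of $N\Delta$. Its jumps are bounded by $2$. Hence $\exp(\pm\alpha Z_t-C\alpha^2\int_{t_0}^t\varrho_r\,dr)$ is a supermartingale for $0<\alpha\le1$. Take $\alpha=N^{-1/8}$. Outside an event of probability $2\exp(-N^{1/8})$,
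\[
|Z_t|\le CN^{-1/8}\int_{t_0}^t\varrho_r\,dr+N^{1/4}\qquad\text{for all }t .
\]

Let $W_t$ be the martingale part of $\Delta$ plus the integral of the term $O(\Xi_t/N)$ of Step 2. By \eqref{Xi},
\[
|W_t|\le CL^2N^{-1/8}\bar Y_t+CN^{-3/4}.
\]
For $t>t_0$ we have $\bar Y_t\ge K^{-1}N^{-1/2}$, so $|W_t|\le N^{-1/9}\bar Y_t$ for large $N$. Put $y=\Delta-W$ and $f_t=\tilde f_t+A_tW_t$. Then $\bar Y\le2Y$, and the asserted bounds follow. For large $N$ the excluded events have total probability at most $\exp(-N^{1/10})$.
\end{proof}

\begin{lemma}\label{Lpack}
Fix a frozen system, with $N$ large, and a set $F$ of $N$-tuples of paths. Let $\mathcal V$ be a nonempty family of at most $\exp(N^{1/20})$ forcings, each with $N\int|v_t|^2dt\le B$. Suppose that, for distinct $v,v'\in\mathcal V$, both systems lie in $F$ with probability at most $\exp(-N^{1/10})$. Then for $0<\eta<1$ the unforced system lies in $F$ with probability at most
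\[
2\,|\mathcal V|^{-(1-\eta)}e^{C_\eta B}.
\]
\end{lemma}

\begin{proof}
Let $P_v$ be the law of system $v$. By Bonferroni's inequality,
\[
\sum_{v\in\mathcal V}P_v(F)\le1+|\mathcal V|^2\exp(-N^{1/10})\le2 .
\]
So $P_v(F)\le2/|\mathcal V|$ for some $v$.

The intensities under $P_0$ are those under $P_v$ multiplied by the factors $\rho=1/(1+\theta_{ij})$. By Girsanov's theorem for point processes \cite[Ch.~VI]{B}, the density $Z=dP_0/dP_v$ is the product of the factors $\rho$ over all jumps, times $\exp(-\int\sum\varrho\,(\rho-1)\,dt)$. The sum runs over all possible jumps, and $\varrho$ denotes their intensities under $P_v$. For $q=1/\eta$, the power $Z^q$ is the density with factors $\rho^q$, multiplied by
\[
\exp\int\sum\varrho\,\big(\rho^q-1-q(\rho-1)\big)\,dt\le\exp\Big(C_\eta N\int|v_t|^2dt\Big).
\]
H\"older's inequality gives $P_0(F)\le P_v(F)^{1-\eta}e^{C_\eta B}$.
\end{proof}

We draw two consequences. The first holds for every solution and concerns distances of order $N^{-1/2}$.

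\begin{proposition}\label{Pblock}
Let $\ell$ be a large integer and $N\ge N_0(\ell)$. Call the block $[s,s+\ell]$, where $s=n\ell$, \emph{good} if
\[
\int_s^{s+\ell}D_t\,dt\le N^{-1/4}\qquad\text{and}\qquad\int_{s+\ell-1}^{s+\ell}|\xi_t|\,dt\le\ell^2N^{-1/2}.
\]
For $0<\eta<1$ and every frozen system on this block,
\[
\PP(\text{the block is good})\le\exp\big(-(1-\eta)\omega_n+3d\log\ell+C_\eta\big).
\]
\end{proposition}

\begin{proof}
Use coordinates given by the right singular vectors of $\Phi(s+\ell,s)$, and let $\varsigma_i$ be the singular values. Let $\mathcal Z$ be the set of points with $z_i\in[0,1]\cap(\ell^3/\varsigma_i)\ZZ$ for all $i$. Then
\[
\ell^{-3d}e^{\omega_n}\le|\mathcal Z|\le e^{C\ell},\qquad|\Phi(s+\ell,s)(z-z')|\ge\ell^3\quad\text{for distinct }z,z'\in\mathcal Z .
\]
To $z$ associate the forcing which equals $N^{-1/2}\Phi(t,s)z$ on $(s,s+1]$ and vanishes elsewhere.

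Suppose that the block is good in the systems of two distinct points $z,z'$, and that the conclusion of Proposition \ref{Pcouple} holds. By Gronwall's inequality, on $[s+1,s+\ell]$,
\[
\big|N^{1/2}\Delta_t-\Phi(t,s)(z-z')\big|\le C_\ell N^{-1/10}.
\]
Hence $|\Delta_t|\ge c\ell^3N^{-1/2}$ on the last unit interval. But the integral of $|\Delta_t|$ over that interval is at most $2\ell^2N^{-1/2}$. For large $\ell$ this is a contradiction. So Lemma \ref{Lpack} applies with $B=C$.
\end{proof}

The second consequence allows a total defect of constant size. From here on, constants in statements about a reducible solution may also depend on $A$ and $\Theta$.

\begin{proposition}\label{Psurv}
Let the solution be reducible, with $h>0$. There are $D_*,C_0>0$ such that, for every $\eta>0$ and $N\ge N_0(\eta)$, every frozen system satisfies
\[
\PP\Big(\int_s^{s+L}D_t\,dt\le D_*\Big)\le N^{C_0}e^{-(h-\eta)L}.
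\]
\end{proposition}

\begin{proof}
It suffices to prove this for small $\eta$, with $C\eta$ in place of $\eta$. We use the notation of Lemma \ref{Lcone}. Let $F$ be the event in question. The integer $\ell$ will be chosen large in terms of $\eta$, independently of $N$. Put
\[
L_0=\lceil(2/\lambda_p)\log N\rceil,\qquad n=\lfloor(L-L_0)/\ell\rfloor .
\]
Choose $C_0$, independently of $\eta$, so that $N^{C_0}\ge2e^{h(L_0+\ell)}$ for large $N$. If $n\le0$, there is nothing to prove.

Let $\mathcal Z_i$ be a maximal $e^{-(\lambda_i-2\eta)\ell}$-separated subset of the unit ball of $E_i$, and put $\mathcal Z=\mathcal Z_1+\dots+\mathcal Z_p$. Comparison of volumes gives
\[
e^{(h-2d\eta)\ell}\le|\mathcal Z|\le e^{C\ell}.
\]
To $(z_0,\dots,z_{n-1})\in\mathcal Z^n$ associate the forcing
\[
v_t=N^{-1/2}\Theta_te^{A(t-s-j\ell)}z_j\qquad\text{for }t\in(s+j\ell,s+j\ell+1],\quad0\le j<n,
\]
which vanishes at all other times. Then $|v_t|\le CN^{-1/2}$ and $N\int|v_t|^2dt\le Cn$.

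Take two distinct sequences, and let $j$ be the first index at which they differ. Put $t_0=s+j\ell$ and $w=N^{-1/2}(z_j-z'_j)$. Let $q$ be the largest index for which $w$ has a nonzero component in $E_q$. Then
\[
w\in E_1\oplus\dots\oplus E_q,\qquad|w|\ge cN^{-1/2}e^{-(\lambda_q-2\eta)\ell}.
\]
Suppose that both systems lie in $F$ and that the conclusion of Proposition \ref{Pcouple} holds. We derive a contradiction.

Put $\hat y_t=\Theta_{t_0+t}^{-1}y_{t_0+t}$. On $[0,\ell]$ it satisfies the equation of Lemma \ref{Lcone} with
\[
g_t=C\big(\sqrt{D_{t_0+t}}+\sqrt{D'_{t_0+t}}+N^{-1/10}\big).
\]
Here $C$ depends on neither $\eta$ nor $\ell$. Fix $D_*$ so small that, for large $N$, the integral of $g$ over any interval of length at most one is at most $g_0/2$. By the Cauchy--Schwarz inequality, also $\int_0^\ell g_t\,dt\le C\sqrt\ell$ for large $N$. The second bound of Lemma \ref{Lcone} gives
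\[
|\hat y_\ell|\ge K_\ell N^{-1/2},\qquad K_\ell=c_\eta\exp\big(\eta\ell-C_\eta\sqrt\ell\big).
\]

After time $t_0+\ell$ the difference of the forcings is at most $CN^{-1/2}\le(C/K_\ell)|\hat y_\ell|$. It can therefore be included in the perturbation $f$ of Lemma \ref{Lcone}, at the price of adding $C/K_\ell$ to $g$. Choose $\ell$ so large that $K_\ell\ge1$ and $C/K_\ell\le g_0/2$. Then the lemma applies up to the end of the interval, and $t_0+L_0\le s+L$. Its first bound gives
\[
|y_{t_0+L_0}|\ge c|w|N\ge c_\ell N^{1/2}.
\]
On the other hand, $|\Delta|\le2$ and $|\Delta-y|\le N^{-1/10}Y$ imply $Y\le3$. For large $N$ this is the contradiction.

Lemma \ref{Lpack} now yields
\[
\PP(F)\le2\exp\big(-(1-\eta)(h-2d\eta)n\ell+C_\eta n\big).
\]
We also require $\ell\ge C_\eta/\eta$. Since $n\ell\ge L-L_0-\ell$, the claim follows.
\end{proof}

\begin{corollary}\label{Cinfo}
Let the solution be reducible, with $h>0$. There is a constant $C$ such that for every $\eta>0$, all $N\ge N_0(\eta)$, all $T$ and every protocol,
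\[
\II+C\log N\Big(1+\EE\int_0^TD_t\,dt\Big)\ge(h-\eta)T .
\]
\end{corollary}

\begin{proof}
We may assume $\eta<h$. Put $L=\lfloor\log^2N\rfloor$. Define a random partition $\mathcal P=(0=s_0<\dots<s_n=T)$ as follows: $s_{i+1}$ is the smallest of $T$, of $s_i+L$, and of the first integer $t$ with $\int_{s_i}^tD_r\,dr>D_*$. The number of its intervals satisfies
\begin{equation}\label{count}
n\le1+\frac TL+\frac1{D_*}\int_0^TD_t\,dt .
\end{equation}

The integral of $D$ over $[s_i,s_{i+1}-1]$ is at most $D_*$. Fix a string $\mathbf s$ and a partition $\mathbf p$ with $n$ intervals. Use \eqref{freeze}, and then Proposition \ref{Psurv} conditionally at each point of $\mathbf p$. This gives
\[
\PP(S=\mathbf s,\ \mathcal P=\mathbf p)\le N^{C_0n}e^{-(h-\eta)(T-n)}.
\]
Taking logarithms and expectations,
\[
\II+\Ent(\mathcal P)\ge\Ent(S,\mathcal P)\ge(h-\eta)T-(h+C_0\log N)\,\EE n .
\]
The sequences of interval lengths form a prefix-free set of words in $L$ letters, so $\Ent(\mathcal P)\le\EE n\log L$. Insert \eqref{count}. The term $T/L$ costs at most $CT/\log N\le\eta T$. This proves the claim with $2\eta$ in place of $\eta$.
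\end{proof}

\section{$\epsilon$-Nash Equilibria and Their Information Rate}

\begin{definition}
A protocol is an \emph{$\epsilon$-Nash equilibrium} if no deviation increases the payoff of the deviating player by more than $\epsilon T$. It is an \emph{$(\epsilon,\delta)$-implementation} of the solution if in addition
\[
\EE\Big[\int_0^T|\mu_t-m_t|\,dt+|\mu_T-m_T|\Big]\le\delta T,
\]
both when everybody complies and under every deviation.
\end{definition}

In an $(\epsilon,\delta)$-implementation, a player who deviates to $\gamma$ earns at least $V_{X^a_0}(0)-C\delta T$, by \eqref{crude}. If she complies, she earns at most $V_{X^a_0}(0)-\kappa\mathcal E_a+C\delta T$. Hence $\mathcal E_a\le C(\epsilon+\delta)T$. Since $|\xi|^2\le2|\xi|$, we conclude that
\begin{equation}\label{defect}
\EE\int_0^TD_t\,dt\le C(\epsilon+\delta)T .
\end{equation}

\begin{theorem}\label{T1}
Assume Hypotheses A and B. For all large $N$ and every horizon $T$, the solution has a silent $(\epsilon,\delta)$-implementation with
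\[
\epsilon+\delta\le C/\log N .
\]
If $m$ is constant, one can take $\delta\le CN^{-3/10}$.
\end{theorem}

\begin{proof}
Use the protocol of Proposition \ref{Psilent}. If $T\in\mathcal R$, then $|\xi_T|\le2\le CT/\log N$. So in all cases $\mathcal X\le CT/\log N$, with or without a deviation. If $m$ is constant, then $\mathcal X\le CTN^{-3/10}$.

A complying player has $\mathcal E_a\le CT/\log N$. By \eqref{crude} she earns at least $V_{X^a_0}(0)-CT/\log N$, while no deviation earns more than $V_{X^a_0}(0)+CT/\log N$.
\end{proof}

\begin{theorem}\label{T2}
Assume Hypotheses A and B.
\begin{itemize}
\item[i)] For every integer $\ell\ge\tau_0$, all $N\ge N_0(\ell)$ and all $T$, there is a $(C_\ell/N,C_\ell/\sqrt N)$-implementation with
\[
\II\le\Omega_\ell(T)+CT/\ell .
\]
\item[ii)] Let $K\ge1$ and $\eta>0$. For every integer $\ell\ge\ell_0(K,\eta)$, all $N\ge N_0(K,\eta,\ell)$ and all $T$, every $(K/\sqrt N,K/\sqrt N)$-implementation has
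\[
\II\ge\Omega_\ell(T)-\eta T .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) Use the protocol of Proposition \ref{Pcast}. It has the required $\delta$ and $\II$. By \eqref{fine}, a complying player earns at least $V_{X^a_0}(0)-C_\ell T/N$. A deviating player earns at most
\[
V_{X^a_0}(0)-\tfrac\kappa2\mathcal E_a+C_\ell(T\mathcal E_a/N)^{1/2}+C_\ell T/N\le V_{X^a_0}(0)+C'_\ell T/N .
\]

ii) We may assume $\eta<1$. Let $\mathcal B$ be the random set of indices of the good blocks in $[0,T]$. By \eqref{defect} and Markov's inequality, the expected number of blocks which are not good is at most
\[
CKTN^{-1/4}+KT/\ell^2\le2KT/\ell^2
\]
for large $N$. By \eqref{freeze}, successive conditioning and Proposition \ref{Pblock},
\[
-\log\PP(S=\mathbf s,\ \mathcal B=\mathbf b)\ge\sum_{n\in\mathbf b}\big((1-\eta)\omega_n-3d\log\ell-C_\eta\big).
\]
Take expectations, and use $\Ent(\mathcal B)\le(T/\ell)\log2$ and $\omega_n\le C\ell$. We obtain
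\[
\II\ge(1-\eta)\Omega_\ell(T)-\frac T\ell\big(CK+3d\log\ell+C_\eta\big).
\]
Since $\Omega_\ell(T)\le CT$, the right side is at least $\Omega_\ell(T)-C\eta T$ for large $\ell$. Rescaling $\eta$ finishes the proof.
\end{proof}

\begin{corollary}\label{C2}
Let the solution satisfy Hypotheses A and B on $[0,\infty)$.
\begin{itemize}
\item[i)] If $R>h$, there is $K$ such that for all large $N$ and $T$ some $(K/N,K/\sqrt N)$-implementation has $\II\le RT$.
\item[ii)] If $R<h$, then for every $K$ and all large $N$ there are arbitrarily large $T$ for which no $(K/\sqrt N,K/\sqrt N)$-implementation has $\II\le RT$.
\end{itemize}
The constants and thresholds may depend on $R$ and on the solution.
\end{corollary}

\begin{proof}
For i) choose $\ell\ge\tau_0$ with $\limsup_T\Omega_\ell(T)/T+C/\ell<R$. For ii) take $\eta=(h-R)/2$ and $\ell\geq\ell_0(K,\eta)$ with $\limsup_T\Omega_\ell(T)/T>R+\eta$.
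\end{proof}

For reducible solutions we can determine the accuracy below the threshold.

\begin{theorem}\label{T3}
Let the solution satisfy Hypotheses A and B on $[0,\infty)$ and be reducible, with $h>0$. There are constants $c,C>0$, depending only on the game and the solution, with the following properties.
\begin{itemize}
\item[i)] For every $\eta>0$, all $N\ge N_0(\eta)$ and all $T$, every $(\epsilon,\delta)$-implementation satisfies
\[
\frac{\II}T+C\Big(\epsilon+\delta+\frac1T\Big)\log N\ge h-\eta .
\]
\item[ii)] Let $0\le R<h$, $N\ge N_0(R)$ and $T\ge\log^2N$. Then
\[
c\,\frac{h-R}{\log N}\le\inf(\epsilon+\delta)\le C\,\frac{h-R}{\log N},
\]
where the infimum is over all $(\epsilon,\delta)$-implementations with $\II\le RT$.
\end{itemize}
\end{theorem}

\begin{proof}
Part i) follows from Corollary \ref{Cinfo} and \eqref{defect}. With $\eta=(h-R)/2$ it gives the lower bound in ii), since $(\log N)/T\le1/\log N$.

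For the upper bound choose $\ell$ so large that the protocol of Proposition \ref{Pcast} has information at most $2h-R$ per unit time on every horizon. This is possible because $\omega_n/\ell\to h$ uniformly in $n$. Let $T_1$ be the largest multiple of $\ell$ not exceeding $RT/(2h-R)$. Use that protocol on $[0,T_1]$, and the protocol of Proposition \ref{Psilent} on $[T_1,T]$. Then $\II\le RT$ and
\[
T-T_1\le\ell+2(h-R)T/h .
\]
By Chebyshev's inequality, $\PP(|\xi_{T_1}|>N^{-2/5})\le C_\ell N^{-1/5}$. So $\mathcal X$, with or without a deviation, and $\mathcal E_a$, for a complying player, are at most
\[
C\,\frac{T-T_1}{\log N}+C_\ell TN^{-1/5}+2 .
\]
For $N\ge N_0(R)$ and $T\ge\log^2N$ this is at most $C(h-R)T/\log N$. As in Theorem \ref{T1}, the bound on $\epsilon$ follows from \eqref{crude}.
\end{proof}

We end with a game in which the Nash property alone forces the population to follow the solution. Let $k=2$, $\beta>2$ and $0<q<e^{-\beta/2}$. For $j\ne i$ put
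\begin{equation}\label{example}
\nu_{ij}(x)=e^{\beta(x_j-1/2)},\qquad J_i(x,u)=-\big(\nu_{ij}(x)u-q\big)^2,\qquad G=0 .
\end{equation}
A crowded state is easier to reach, and each player wishes to move at rate $q$. Let $m_0=(\frac12,\frac12)$, and divide the players between the two states as evenly as possible.

\begin{corollary}\label{C3}
In the game \eqref{example} put $h=q(\beta-2)$. Let $\epsilon_{N,T}(R)$ be the infimum of the numbers $\epsilon$ for which some protocol with $\II\le RT$ is an $\epsilon$-Nash equilibrium. For $N\ge N_0(R)$ and $T\ge\log^2N$,
\begin{gather*}
\epsilon_{N,T}(R)\le\frac{C_R}N\qquad\text{if }R>h,\\
c\,\frac{h-R}{\log N}\le\epsilon_{N,T}(R)\le C\,\frac{h-R}{\log N}\qquad\text{if }0\le R<h .
\end{gather*}
\end{corollary}

\begin{proof}
The control $u=q/\nu_{ij}(x)$ is admissible and earns the maximal payoff $0$. So the unique solution of the mean field game is $V=0$, $m=(\frac12,\frac12)$, $\gamma=q$, and Hypotheses A and B hold. In the variable $z=x_2-\frac12$ the kinetic equation with the control $\gamma$ reads
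\[
\dot z=q\big((\tfrac12-z)e^{\beta z}-(\tfrac12+z)e^{-\beta z}\big).
\]
Its linearization at $0$ is $\dot z=q(\beta-2)z$. The upper bounds now follow from Theorems \ref{T2} and \ref{T3}.

Consider any $\epsilon$-Nash equilibrium, and let $q+\alpha^a_t$ be the jump rate of player $a$. She can earn $0$ by deviating, so $\EE\int_0^T(\alpha^a_t)^2dt\le\epsilon T$. The process $z_t=\mu_{t,2}-\frac12$ satisfies
\[
dz_t=(-2qz_t+\bar\alpha_t)\,dt+dM_{t,2},\qquad\bar\alpha_t^2\le\frac1N\sum_a(\alpha^a_t)^2 .
\]
Hence $\EE\int_0^Tz_t^2\,dt\le C(\epsilon+1/N)T$. Also $|u^a_t-q|\le C(|\alpha^a_t|+|z_t|)$. Therefore $\EE\int_0^TD_t\,dt\le C(\epsilon+1/N)T$. Corollary \ref{Cinfo} with $\eta=(h-R)/2$ gives the lower bound.
\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{T2} and \ref{T3} use only the deviation to $\gamma$. They remain true if a deviating player is restricted to her private information. We have not determined the accuracy at the critical rate $R=h$, nor its exact order below $h$ for solutions which are not reducible.
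\end{remark}

\end{document}
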